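# SINKHORN-DPO AFTER COLLAPSE: LEARNING PREFERENCES WHEN THE ROBUST OPTIMUM IS THE REFERENCE POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn-DPO (SDPO) trains a policy against the worst reweighting of preference data in an entropic transport ball. In its reported linear experiments, the held-out loss matches that of the untrained reference policy at every feasible radius, yet preference accuracy stays close to that of DPO. We ask what SDPO learns when its objective is minimized by the reference policy. We identify the critical radius $\rho_c$ at which this collapse occurs and show that the iterates keep information that the minimizer has lost. For any non-separable dataset, full-batch SDPO obeys an exact entropy law, and its direction fluctuates around an explicit nontrivial direction with mean squared distance of order $\rho-\rho_c$. For mini-batch SDPO in high dimension, we determine the limiting law of the direction and the exact accuracy, neither of which depends on the vanishing step size. This covers well-conditioned log-concave features at batch size two and Gaussian features at every batch size. In the Gaussian case, where the best accuracy is $\Phi(s)$, a typical checkpoint has accuracy $\Phi(s^2/D)$, with $D$ the Gaussian width of the set of Sinkhorn weights. Averaging the normalized checkpoints restores $\Phi(s)$, however large the radius.

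## 1 INTRODUCTION

Direct preference optimization (DPO) fits a policy to pairwise comparisons through a logistic loss (Rafailov et al., 2023). To protect against preference shift, Xu et al. (2025) replaced this loss by its worst case over a Wasserstein or KL ball. Anonymous (2027) used the Sinkhorn ball of Wang et al. (2026), which led to SDPO and a simple reweighted gradient step. Both preference papers analyzed how well the robust minimizer can be estimated.

Our starting point is a pattern in the experiments of Anonymous (2027). At every feasible radius, their held-out loss lies in $[0.69284,0.69314]$, while the reference policy has loss $\log 2=0.69315$. By this measure almost nothing was learned. In their shift experiment, however, SDPO reaches accuracies $0.593$, $0.573$ and $0.557$ on the training clusters, against $0.639$, $0.609$ and $0.565$ for DPO. Accuracy depends only on the direction of the parameter, which convergence to the reference policy leaves undetermined. This raises a question: **what does SDPO learn when its robust optimum is to learn nothing?**

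Several earlier ideas bear on this question. Reweighted margin objectives can have a zero minimizer (Crisp & Burges, 2000), and entropy projections of sample weights underlie boosting (Csiszár, 1975; Kivinen & Warmuth, 1999). Bounded oscillating iterates have vanishing average gradient, as in perceptron cycling, herding and oscillation compensation (Block & Levin, 1970; Welling, 2009; Bolte et al., 2023). Freund & Schapire (1999) bounded the error of a voted perceptron on non-separable data. These works do not determine the law of the iterates or their exact accuracy.

The closest exact results are high-dimensional limits of stochastic gradient descent (SGD). They were obtained for Gaussian models (Ben Arous et al., 2022; Collins-Woodfin et al., 2023) and extended to mixtures of product measures (Gheissari & Jagannath, 2025). They impose regularity on the loss and follow a number of steps roughly proportional to the dimension. Small-step stationary limits have also been studied at flat minima (Zhang et al., 2026). Our iterates instead remain at a conical singularity. We treat log-concave features without product structure, over arbitrarily long horizons.

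Our proofs borrow the view of SGD as an Ornstein–Uhlenbeck process (Mandt et al., 2017) and as a smoother of its loss (Kleinberg et al., 2018). We also use blockwise Gaussian coupling (Cheng et al., 2020) and a two-copy argument in the spirit of Hall & Li (1993). The additional step is to show that the adversary's selection changes the gradient noise by a negligible transport distance. Monotonicity of the gradient then couples the whole trajectory to a Gaussian process.

We make three contributions. First, we locate the collapse and prove an exact entropy law and a two-sided angular bound for full-batch SDPO. Second, we find the limiting direction and accuracy of mini-batch SDPO. Batch size two, which Anonymous (2027) used at the 8B scale, is covered for general log-concave features. Third, we show that averaging attains the Bayes accuracy in two families of Bradley–Terry models in which exact minimization of the objective returns the reference policy.

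## 2 PROBLEM FORMULATION

We use log-linear policies and translate the parameter so that the reference policy is $\theta=0$. A comparison has a feature difference $\Delta\psi\in\mathbb R^d$ and a label $y\in\{0,1\}$. With $u:=(2y-1)\Delta\psi$, the loss and preference accuracy are
$$\ell(u;\theta)=\log(1+e^{-\beta\theta^\top u}),\qquad \mathrm{Acc}(\theta)=\mathbb P(\theta^\top u>0).$$
We write $\hat x:=x/\|x\|$, with $\hat 0:=0$.

Consider a batch $u_1,\dots,u_b$ with losses $\ell=(\ell_j)$ and cost matrix $C\ge0$, and fix $\rho,\epsilon>0$. For a row-stochastic matrix $q$, define
$$w_j(q):=\frac1b\sum_iq_{ij},\qquad J(q):=\frac1b\sum_{i,j}q_{ij}\big(C_{ij}+\epsilon\log(bq_{ij})\big)\ge0 .$$
The unique minimizer of $J$ is $q^0_{ij}\propto e^{-C_{ij}/\epsilon}$, and we set $\rho_0:=J(q^0)$. The admissible weights and the robust objective are
$$\mathcal W(C):=\{w(q):J(q)\le\rho\vee\rho_0\},\qquad F(\theta):=\max_{w\in\mathcal W(C)}w^\top\ell .$$
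By the Gibbs variational formula, the SDPO dual satisfies
$$\mathcal L(\theta,\lambda):=\lambda\rho+\frac{\lambda\epsilon}b\sum_i\log\frac1b\sum_je^{(\ell_j-\lambda C_{ij})/(\lambda\epsilon)}=\max_q\big\{w(q)^\top\ell+\lambda(\rho-J(q))\big\},$$
with unique maximizer
$$q_{ij}\propto\exp\big(\ell_j/(\lambda\epsilon)-C_{ij}/\epsilon\big).\tag{1}$$

Algorithm 1 of Anonymous (2027) minimizes $\mathcal L(\theta_t,\cdot)$ over a search interval $[\lambda_{\min},\lambda_{\max}]$ and computes $q_t$ from (1). We study it with plain gradient steps:
$$\theta_{t+1}=\theta_t-\alpha_tg_t,\qquad g_t:=\sum_jw_j(q_t)\nabla_\theta\ell(u_j;\theta_t).\tag{2}$$
By the minimax theorem, $q_t$ maximizes
$$w(q)^\top\ell+\min_{\lambda_{\min}\le\lambda\le\lambda_{\max}}\lambda(\rho-J(q)).\tag{3}$$
We also allow *exact weights*, corresponding to $\lambda_{\min}=0$ and $\lambda_{\max}=\infty$. In that case $q_t$ maximizes $w(q)^\top\ell$ subject to $J(q)\le\rho\vee\rho_0$. At $\theta_t=0$ we take $q_t=q^0$, as (1) prescribes.

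## 3 THEORETICAL PROPERTIES OF THE COLLAPSED OBJECTIVE

In this section the batch is a fixed dataset.

**Assumption 3.1** (Non-separable data). *The origin is interior to the convex hull of $u_1,\dots,u_b$, and $\rho\ge\rho_0$.*

Define
$$G(\eta):=-\frac\epsilon b\sum_i\log\frac1b\sum_je^{-C_{ij}/\epsilon-\eta^\top u_j}.$$
Under Assumption 3.1, $G$ is strictly concave and tends to $-\infty$ at infinity. Let $\eta_c$ be its maximizer, let $\rho_c:=G(\eta_c)$, and let $q^c_{ij}\propto e^{-C_{ij}/\epsilon-\eta_c^\top u_j}$.

**Proposition 3.2** (Critical radius). *Under Assumption 3.1, the reference policy minimizes $F$ if and only if $\rho\ge\rho_c$. If $\rho>\rho_c$, then:*

1. *There is $\gamma>0$ such that $F(\theta)\ge\log2+\gamma\|\theta\|$ for all $\theta$.*
2. *As $\lambda_{\min}\downarrow0$, the minimizers of $\mathcal L$ over $\mathbb R^d\times[\lambda_{\min},\lambda_{\max}]$ satisfy $\beta\theta/(2\epsilon\lambda_{\min})\to\eta_c$.*

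**Remark 3.3** (The kink). Entropic regularization does not smooth $F$ at the reference policy. There the loss is identically $\log 2$, so the non-degeneracy condition of Anonymous (2027, Assumption 3.2), imposed on the whole parameter set, fails. A positive $\lambda_{\min}$ rounds off the kink, and the rounded minimizer points along $\eta_c$. The next theorem shows that the iterates find this direction without any rounding.

Write $\mathrm{KL}(q\|q'):=b^{-1}\sum_{i,j}q_{ij}\log(q_{ij}/q'_{ij})$.

**Theorem 3.4** (Entropy law after collapse). *Suppose Assumption 3.1 holds and $\rho>\rho_c$. Run (2) from any point with exact weights, $\alpha_t\to0$, $\sum_t\alpha_t=\infty$ and $\alpha_{t+1}/\alpha_t\to1$. Then $\|\theta_t\|=\mathcal O(\alpha_t)$ and*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}\Big[\epsilon\,\mathrm{KL}(q_t\|q^c)+\rho-J(q_t)\Big]=\rho-\rho_c.\tag{4}$$
*If $\eta_c\ne0$, there are $c,K>0$, independent of $\rho$, the initial point and the step sizes, such that*
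$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\hat\theta_t-\hat\eta_c\|^2\le K(\rho-\rho_c),$$
*and the corresponding lower limit is at least $c(\rho-\rho_c)$ whenever $\rho-\rho_c\le c$.*

The slack $\rho-J(q_t)$ is zero whenever the dual minimizer is positive. Thus the radius in excess of $\rho_c$ is converted exactly into fluctuation around $q^c$. Decreasing the step size shrinks the iterates but does not reduce this fluctuation. Both results are proved in Appendix A.3.

## 4 HIGH-DIMENSIONAL STATISTICAL GUARANTEES

We now draw a fresh i.i.d. batch at each step and let $d\to\infty$. We use the cost of Anonymous (2027),
$$C_{ij}=\|\Delta\psi_i-\Delta\psi_j\|^2+\kappa\mathbf 1\{y_i\ne y_j\}.$$
The quantities $b,\beta,\rho,\epsilon,\kappa$, the law of $y$, and the constants $L,\gamma>0$ below are fixed.

**Assumption 4.1** (Features). *The vector $u$ is independent of $y$ and has a log-concave density with mean $\mu$ and covariance $\Sigma$, where $\operatorname{tr}\Sigma=1$ and $(Ld)^{-1}I\preceq\Sigma\preceq Ld^{-1}I$. Moreover, either (a) $b=2$, or (b) $u$ is Gaussian and $b$ is arbitrary.*

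Independence holds if the preferred response is always listed first, or if the order is randomized. Let $U$ be the matrix with rows $u_j^\top$, and let $N\sim\mathcal N(0,I_b)$ be independent of the batch. Define
$$C^\infty_{ij}:=2\cdot\mathbf 1\{i\ne j\}+\kappa\mathbf 1\{y_i\ne y_j\},\qquad\mathcal R(v):=\max_{w\in\mathcal W(C^\infty)}(-w^\top v),$$
$$h(x):=\mathbb E\,\mathcal R(Ux),\qquad h_1(x):=\mathbb E\,\mathcal R(Ux+N).$$
Up to the factor $\beta/2$, $h$ is the limiting directional derivative of $\mathbb EF$ at the reference policy. The function $h_1$ adds unit noise to every margin.

**Assumption 4.2** (Strict collapse). *For all $x$, $h(x)\ge\gamma\|x\|/\sqrt d$.*

Appendix A.2 gives sufficient conditions and shows that $h_1$ has a unique minimizer, which we denote by $a$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.3** (Limit law of collapsed SDPO). *Suppose Assumptions 4.1 and 4.2 hold. Run (2) for $T$ steps from $\theta_0=0$ with constant step size $\alpha$, where*
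$$d\to\infty,\qquad T/d\to\infty,\qquad\alpha\to0,\qquad\lambda_{\min}/\alpha\to0,\qquad\lambda_{\max}/\alpha\to\infty$$
*at arbitrary relative rates. Let $t$ be uniform on $\{0,\dots,T-1\}$, and let $\xi\sim\mathcal N(0,I_d)$.*

1. *For large $d$, the reference policy is the unique minimizer of $\mathbb EF$. The nominal DPO loss of $\theta_t$ tends to $\log2$ in probability.*
2. *The $2$-Wasserstein distance between the laws of $\hat\theta_t$ and $(a+\xi)/\|a+\xi\|$ tends to zero.*
3. *$\mathrm{Acc}(\theta_t)-\mathbb E\,\Phi(a^\top u)\to0$ in probability.*

**Corollary 4.4** (Exact Gaussian accuracy). *In case (b) of Assumption 4.1, let $s:=(\mu^\top\Sigma^{-1}\mu)^{1/2}$ be fixed and let $D:=\mathbb E\,\mathcal R(N)$. Assumption 4.2 holds for some $\gamma$ exactly when $s<D$. In that case, in the limit of Theorem 4.3,*
$$a=\frac{\Sigma^{-1}\mu}{\sqrt{D^2-s^2}},\qquad \mathrm{Acc}(\theta_t)\to\Phi\!\left(\frac{s^2}D\right)\quad\text{in probability}.$$

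The proofs are in Appendix A.3.

**Remark 4.5.** The best accuracy in this model is $\Phi(s)$, so accuracy does not jump at the threshold $D=s$. The radius, regularization, label penalty and batch size act only through $D$. Since $D\le\mathbb E\max_jN_j$, no radius drives the accuracy to $1/2$ when $s>0$. For example, $b=2$ and any sufficiently large radius give $D=1/\sqrt\pi$. If the best accuracy is $0.650$, the robust optimum is then the reference policy, while a typical checkpoint has accuracy $0.604$.

## 5 AVERAGED SINKHORN-DPO ALGORITHM

The accuracy lost in Theorem 4.3 is due to the noise $\xi$. In the spirit of Polyak & Juditsky (1992), we remove it by running SDPO unchanged and returning
$$\bar\theta_T:=\frac1T\sum_{t<T}\hat\theta_t .$$

**Theorem 5.1** (Recovery by averaging). *In the setting of Theorem 4.3, suppose $\liminf d\|\mu\|^2>0$. Then $\bar\theta_T/\|\bar\theta_T\|-\hat a\to0$ and $\mathrm{Acc}(\bar\theta_T)-\mathrm{Acc}(a)\to0$ in probability.*

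**Corollary 5.2** (Bayes accuracy after collapse). *Under the hypotheses of Theorem 5.1, $\mathrm{Acc}(\bar\theta_T)$ approaches the Bayes accuracy for predicting $y$ from $\Delta\psi$ in each of the following models.*

1. *The vector $u$ is Gaussian and $y$ is a fair coin.*
2. *The batch size is two, $\Delta\psi$ has a centered elliptical log-concave density, and $\mathbb P(y=1\mid\Delta\psi)=\sigma(\theta_\circ^\top\Delta\psi)$, where $\sigma$ is the logistic function.*

The second model includes bounded features, such as the uniform law on an ellipsoid. In it, the log-concavity and independence required by Assumption 4.1 are automatic. The proofs are in Appendix A.3.

## 6 CONCLUSION

Beyond a critical radius, the SDPO objective is minimized by the reference policy, but the algorithm continues to learn a ranking. We described that ranking through an entropy law for fixed datasets and an exact limit law for mini-batches. These results give a mechanism for a loss of $\log2$ together with nontrivial accuracy. They do not prove that this mechanism produced the numbers in Anonymous (2027), whose linear experiments used Adam.

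Adam and non-Gaussian features with $b\ge3$ remain open. In the latter case the noise level can depend on the direction of the iterate, which our coupling does not allow.

## REPRODUCIBILITY STATEMENT

This paper is theoretical. The experimental figures in Section 1 are quoted from Tables 2 and 4 of Anonymous (2027).

## A ADDITIONAL THEORETICAL DETAILS

The positive constants $c,K$ may change between lines. In the proofs for Sections 4 and 5 they depend only on the fixed parameters, and $d$ is taken large. We write $\|x\|_\Sigma^2=x^\top\Sigma x$, and $W_2$ for the $2$-Wasserstein distance. Define
$$f_\omega(z):=\frac2\omega\big(\log(1+e^{-\omega z})-\log2\big),\qquad f_0(z):=-z .$$
This function is smooth in $(\omega,z)$. For $\omega\ge0$ it is convex in $z$, and
$$0\le f_\omega(z)+z\le\omega z^2/4,\qquad -f'_\omega(z)=2\sigma(-\omega z)\in(0,2).\tag{5}$$

### A.1 LOG-CONCAVE BACKGROUND

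We use the following facts about a log-concave law $P$ on $\mathbb R^d$ with covariance $\Sigma$. Products and linear images of such laws are log-concave.

**(F1)** (Lovász & Vempala, 2007.) A one-dimensional log-concave density with variance one is bounded by one. For log-concave $X$ in any dimension, $\mathbb E\|X\|^4\le K(\mathbb E\|X\|^2)^2$.

**(F2)** (Klartag, 2023.) For $d\ge2$, $\mathrm{Var}_P f\le C_P\,\mathbb E_P\|\nabla f\|^2$ with $C_P\le K\|\Sigma\|_{\rm op}\log d$.

**(F3)** (Liu, 2020, Theorem 1.1.) $W_2^2(Q,P)\le2C_P\,\chi^2(Q\|P)$. This is stated there for smooth positive densities. Convolving both laws with a vanishing Gaussian, which does not increase $\chi^2$, extends it to all log-concave $P$ with the bound (F2).

**(F4)** (Courtade et al., 2019, Theorem 4.1.) If $P$ is centered and isotropic, then $W_2^2(P^{*n},\mathcal N(0,nI))\le d\,C_P$ for every $n$.

**(F5)** (Balcan & Long, 2013.) If $X\sim P$ is centered and isotropic, the probability that $x^\top X$ and $p^\top X$ have different signs is at least a universal constant times the angle between $x$ and $p$.

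### A.2 CONSEQUENCES AND VERIFICATION OF THE ASSUMPTIONS

In case (a), symmetry gives $\mathcal W(C^\infty)=\{(\frac12+z,\frac12-z):|z|\le\delta_y\}$, where $\delta_y$ depends only on whether $y_1=y_2$. With $\delta:=\mathbb E\delta_y$ and $V:=u_1-u_2$,
$$h(x)=-\mu^\top x+\delta\,\mathbb E|x^\top V|,\qquad h_1(x)=-\mu^\top x+\delta\,\mathbb E|x^\top V+\sqrt2N_1|.\tag{6}$$
In case (b), since the weights sum to one,
$$h(x)=-\mu^\top x+D\|x\|_\Sigma,\qquad h_1(x)=-\mu^\top x+D\sqrt{1+\|x\|_\Sigma^2}.\tag{7}$$
By (F1), $\mathbb E|x^\top V|\ge\sqrt2\|x\|_\Sigma/4$. Hence Assumption 4.2 holds in case (a) whenever $\delta>0$ and $\mu^\top\Sigma^{-1}\mu\le\delta^2/9$.

Assumption 4.2 forces $\delta>0$ or $D>0$, respectively, so $h_1$ is strictly convex. Jensen's inequality gives $h_1\ge h$, and $h_1(0)\le K$. Thus $a$ exists, is unique, and satisfies $\|a\|\le K\sqrt d$. With $Q:=(1+\|a\|_\Sigma^2)^{1/2}$, its optimality condition is
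$$\text{(a)}\quad\mu=\delta\,\mathbb E\big[(2\Phi(a^\top V/\sqrt2)-1)V\big],\qquad\qquad\text{(b)}\quad\mu=D\Sigma a/Q.\tag{8}$$

Next, $0\le h(\mu)\le-\|\mu\|^2+\sqrt b\|\mu\|_\Sigma$ gives $\|\mu\|\le K/\sqrt d$. By Cauchy–Schwarz, for every $x$ and every random $v\in\mathbb R^b$,
$$\mathbb E\|Ux\|^2\le K\|x\|^2/d,\qquad\|\mathbb E\,U^\top v\|\le Kd^{-1/2}(\mathbb E\|v\|^2)^{1/2}.\tag{9}$$
Finally, (F2) and (9) give $\mathrm{Var}\|u\|^2\le K\log d/d$ and $\mathbb E(u_1^\top u_2)^2\le K/d$. Therefore $UU^\top\to I_b$ and $C-C^\infty\to0$ in $L^2$.

### A.3 PROOFS OF THE MAIN RESULTS

**Proof of Proposition 3.2.** Let $m(q):=\sum_jw_j(q)u_j$. The condition $\nabla G(\eta_c)=0$ says that $m(q^c)=0$. Expanding $\log q^c_{ij}$ gives, for every $q$,
$$\epsilon\,\mathrm{KL}(q\|q^c)=J(q)-\rho_c+\epsilon\,\eta_c^\top m(q).\tag{10}$$
Hence $\rho_c=J(q^c)=\min\{J(q):m(q)=0\}$. All losses are equal at $\theta=0$, so
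$$\partial F(0)=-\tfrac\beta2\{m(q):J(q)\le\rho\}.$$
This set contains zero exactly when $\rho\ge\rho_c$.

If $\rho>\rho_c$, mixing $q^c$ with a small multiple of any row-stochastic matrix keeps it feasible. By Assumption 3.1, $\partial F(0)$ then contains a ball around zero, which proves part 1.

For part 2, write $\theta=2\epsilon\lambda\eta/\beta$. By (5),
$$0\le\mathcal L(\theta,\lambda)-\log2-\lambda(\rho-G(\eta))\le K\lambda^2\|\eta\|^2 .$$
Comparing a minimizer $(\eta,\lambda)$ with $(\eta_c,\lambda_{\min})$ gives
$$(\lambda/\lambda_{\min})\,(\rho-G(\eta))\le\rho-\rho_c+K\lambda_{\min}.$$
The two factors on the left are at least $1$ and $\rho-\rho_c>0$. Therefore $\lambda/\lambda_{\min}\to1$ and $G(\eta)\to\rho_c$, so $\eta\to\eta_c$. □

**Proof of Theorem 3.4.**

*Step 1: Size of the iterates.* Let $M:=\beta\max_j\|u_j\|$. Then $\|g_t\|\le M$, and Proposition 3.2 gives $g_t^\top\theta_t\ge\gamma\|\theta_t\|$ with $\gamma\le M$.

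If $\|\theta_t\|\ge\alpha_tM^2/\gamma$, expanding the square yields $\|\theta_{t+1}\|\le\|\theta_t\|-\alpha_t\gamma/2$. Otherwise $\|\theta_{t+1}\|\le M'\alpha_t$, where $M':=M+M^2/\gamma$. The second case occurs infinitely often because $\sum_t\alpha_t=\infty$. Since $\alpha_{t+1}/\alpha_t\to1$, for large $t$ the second case establishes the bound $\|\theta_t\|\le2M'\alpha_t$ at the next step, and the first case preserves it.

*Step 2: The entropy law.* By Step 1,
$$g_t=\theta_t/\alpha_t-\theta_{t+1}/\alpha_{t+1}+o(1),$$
so the averages of $g_t$ tend to zero. Also $g_t=-\frac\beta2m(q_t)+o(1)$. By (10), the summand in (4) equals
$$\mathcal E_t:=\rho-\rho_c+\epsilon\,\eta_c^\top m(q_t),$$
and (4) follows.

*Step 3: Upper bound.* Pinsker's inequality gives $\max_{ij}|q_{t,ij}-q^c_{ij}|\le K\sqrt{\mathcal E_t}$. Suppose $\mathcal E_t$ is below a small constant. Then $q_t$ has positive entries and differs from $q^0$, since $\eta_c\neq 0$. Thus $\theta_t\ne0$ and the losses are not all equal.

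The constraint $J\le\rho$ satisfies Slater's condition. Its multiplier $\lambda$ is positive, since otherwise $q_t$ would have a zero column. So (1) holds, and logarithms of ratios within one row give
$$(\ell_j-\ell_{j'})/(\lambda\epsilon)=-\eta_c^\top(u_j-u_{j'})+\mathcal O(\sqrt{\mathcal E_t}).$$
The differences $u_j-u_{j'}$ span $\mathbb R^d$. With $k:=\beta\|\theta_t\|/(2\lambda\epsilon)>0$, (5) therefore implies
$$k\big(\hat\theta_t+\mathcal O(\|\theta_t\|)\big)=\eta_c+\mathcal O(\sqrt{\mathcal E_t}).$$
Normalizing both sides gives $\|\hat\theta_t-\hat\eta_c\|^2\le K(\mathcal E_t+\|\theta_t\|^2)$. After increasing $K$, this also holds when $\mathcal E_t$ is not small. Now average and apply (4).

*Step 4: Lower bound.* Consider the smooth family
$$q(k,v,\omega)_{ij}\propto\exp\big(-C_{ij}/\epsilon+kf_\omega(v^\top u_j)\big).$$
At $(\|\eta_c\|,\hat\eta_c,0)$ it equals $q^c$. There, $\partial_kJ$ is $\epsilon k$ times the average row variance of $v^\top u_j$, which is positive. The implicit function theorem gives a smooth local solution $k(v,\omega,\rho)>0$ of $J=\rho$.

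For $v=\hat\theta_t$ and $\omega=\beta\|\theta_t\|>0$, the resulting matrix has the form (1) and meets the constraint with equality. It is therefore the unique maximizer $q_t$. Since KL is locally quadratic,
$$\mathcal E_t\le K\big(\|\hat\theta_t-\hat\eta_c\|^2+\|\theta_t\|^2+(\rho-\rho_c)^2\big).$$
For $\rho\le\rho_c+1$, $\mathcal E_t$ is bounded, so this extends outside the neighborhood after increasing $K$. Averaging and applying (4) proves the lower bound for small $\rho-\rho_c$. □

We next prepare the proof of Theorem 4.3.

**Lemma A.1** (Stability of the weights). *Let $q$ maximize (3) with loss vector $v$ and interval $[\lambda_-,\lambda_+]$. Then*
$$w(q)^\top v\ge\max_{w\in\mathcal W(C)}w^\top v-\lambda_-\rho,\qquad J(q)\le\rho\vee\rho_0+2\|v\|_\infty/\lambda_+.\tag{11}$$
*The map $C\mapsto\mathcal W(C)$ is Hausdorff continuous. If $(v,C,\lambda_-,1/\lambda_+)\to(v',C',0,0)$ and $w^\top v'$ has a unique maximizer on $\mathcal W(C')$, then $w(q)$ converges to it.*

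*Proof.* The penalty in (3) is nonincreasing in $J$, at most $\lambda_-\rho$, and nonnegative when $J\le\rho$. The first bound follows by comparison with a feasible maximizer, or with $q^0$ if $\rho<\rho_0$.

If $J(q)>\rho\vee\rho_0$, the penalty at $q^0$ exceeds that at $q$ by at least $\lambda_+(J(q)-\rho\vee\rho_0)$. This gives the second bound. Both bounds are trivial for exact weights.

Upper semicontinuity of $\mathcal W$ follows from continuity of $J$ and $\rho_0$. If $\rho>\rho_0(C')$, mixing with $q^0$ gives lower semicontinuity. Otherwise $\mathcal W(C')$ is a singleton and upper semicontinuity suffices. The last claim follows from (11) by passing to convergent subsequences. □

Set $\omega:=\alpha\beta^2/2$, $x_t:=2\theta_t/(\alpha\beta)$ and $r_t:=\|x_t\|/\sqrt d$. Then (2) becomes
$$x_{t+1}=x_t+X_t,\qquad X_t:=U_t^\top\tilde w_t,\qquad\tilde w_{t,j}:=-f'_\omega(x_t^\top u_j)\,w_{t,j}.$$
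Here $w_t$ is as in Lemma A.1, with $v_j=f_\omega(x_t^\top u_j)$, $\lambda_-=2\lambda_{\min}/\omega\to0$ and $\lambda_+=2\lambda_{\max}/\omega\to\infty$.

For $x\ne0$, let $w^\circ(x)$ attain $\mathcal R(Ux)$. It is almost surely unique, because $Ux$ has a density and support functions are differentiable almost everywhere. Hence $\nabla h(x)=-\mathbb E\,U^\top w^\circ(x)$. At $x=0$, use the values of $w^\circ$ and $\nabla h$ at a fixed unit vector. We write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for expectation and probability with $t$ uniform on $\{0,\dots,T-1\}$.

**Lemma A.2** (Reduction to the cone). *We have $\bar{\mathbb E}r_t^3\le K$, and*
$$\bar{\mathbb E}\|X_t-U_t^\top w^\circ(x_t)\|^2=o(1),\qquad\bar{\mathbb E}\big\|\mathbb E[X_t\mid x_t]+\nabla h(x_t)\big\|^2=o(1/d).$$

*Proof.* Let $Y_t:=\|x_{t+1}\|^2-\|x_t\|^2=2x_t^\top X_t+\|X_t\|^2$. By (9) and (F1), $\mathbb E[Y_t^2\mid x_t]\le K(1+r_t^2)$.

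*Step 1: The iterates are not large.* Continuity of $\mathcal W$, the convergence $C-C^\infty\to0$, and (9) give, uniformly in $x$,
$$\mathbb E\max_{w\in\mathcal W(C)}(-w^\top Ux)\ge h(x)-o(1)\frac{\|x\|}{\sqrt d}\ge\frac{\gamma\|x\|}{2\sqrt d}.\tag{12}$$
Convexity gives $zf'_\omega(z)\ge f_\omega(z)\ge-z$. Together with (11) and (12), this yields $\mathbb E[Y_t\mid x_t]\le K-\gamma r_t$. Hence
$$\mathbb E\big[\|x_{t+1}\|^4-\|x_t\|^4\mid x_t\big]\le2dr_t^2(K-\gamma r_t)+K(1+r_t^2)\le d(K'-\gamma r_t^3).$$
Summing from $x_0=0$ proves $\bar{\mathbb E}r_t^3\le K$.

*Step 2: The iterates are not small.* Uniformly over $r_t\le1$, we have $\tilde w_t-w_t\to0$ in probability. Since $\|w_t\|^2\ge1/b$ and $UU^\top\to I_b$, it follows that $\mathbb E[Y_t\mid x_t]\ge1/(2b)-Kr_t$ on this range. Choose a constant $r_*\le1/2$ so that this is at least $1/(4b)$ for $r_t\le2r_*$.

The function $\chi(z):=(4r_*^2-z)_+^2$ is nonincreasing and has a $2$-Lipschitz derivative. Therefore
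$$\mathbb E\chi(r_{t+1}^2)-\mathbb E\chi(r_t^2)\le-\frac cd\,\mathbb P(r_t\le r_*)+\frac K{d^2}\mathbb E(1+r_t^2).$$
Summing gives $\bar{\mathbb P}(r_t\le r_*)\le K(d/T+1/d)\to0$.

*Step 3: Convergence of the weights.* Fix $R$ and condition on $x_t=x$ with $r_*\le r_t\le R$. The weights do not change if we add $x^\top\mu$ to each $v_j$ and then divide $v$ and $\lambda_\pm$ by $\|x\|_\Sigma\in[c,KR]$. By (5), the new loss vector is $-Z+o_{\mathbb P}(1)$, uniformly in $x$, where
$$Z_j:=x^\top(u_j-\mu)/\|x\|_\Sigma.$$

The matrix $C^\infty$ takes finitely many values. For each of them, the last claim of Lemma A.1 applies at Lebesgue-almost every value of $-Z$. By (F1), $Z$ has density at most one, and $\mathbb E\|Z\|^2=b$. Dominated convergence with respect to Lebesgue measure on bounded sets thus gives $w_t-w^\circ(x)\to0$ in probability, uniformly in $x$. The same holds for $\tilde w_t$.

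The weights are bounded, so Steps 1 and 2 imply $\bar{\mathbb E}\|\tilde w_t-w^\circ(x_t)\|^4\to0$ on letting $R\to\infty$. The two claims follow from Cauchy–Schwarz, (F1) and (9). □

**Lemma A.3** (Decoupling the noise). *There are a centered law $\Xi$ and a number $\Gamma\in[1/b,1]$ such that, for all $x$ and $n$,*
$$W_2^2\big(\mathrm{law}(U^\top w^\circ(x)),\Xi\big)\le\frac{K\log d}d,\qquad W_2^2\big(\Xi^{*n},\mathcal N(0,n\Gamma\Sigma)\big)\le K\log d.$$

*Proof.* We take $\Xi$ to be the law of $\sum_j\pi_j(u_j'-\mu)$. Here the $u'_j$ are i.i.d. copies of $u$, and $\pi$ is an independent probability vector whose law does not depend on $x$. We set $\Gamma:=\mathbb E\|\pi\|^2$.

*Step 1: One increment.* In case (a), $U^\top w^\circ(x)=\pi_1u_{(1)}+\pi_2u_{(2)}$, where $\pi=(\frac12+\delta_y,\frac12-\delta_y)$ and the pair is sorted by increasing $x^\top u$. The sorted pair is independent of $\pi$. Its density with respect to an i.i.d. pair is $2\cdot\mathbf 1\{x^\top u_1<x^\top u_2\}$, so the $\chi^2$-divergence is one. By (F2) and (F3), it can be coupled to $(u_1',u_2')$ at squared cost $K\log d/d$.

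In case (b), $\pi:=w^\circ(x)$ is a fixed function of the labels and the standard Gaussian vector $Z$. With an independent copy $Z'$, set
$$u_j':=u_j+(Z_j'-Z_j)\,\Sigma x/\|x\|_\Sigma.$$
These are i.i.d. copies of $u$, independent of $Z$ and the labels, and $\mathbb E\|u_j-u'_j\|^2\le K/d$.

In both cases, centering costs $\|\mu\|^2\le K/d$.

*Step 2: Sums.* Condition on the weights $\pi^1,\dots,\pi^n$ of $n$ independent draws, and let $S:=\sum_i\|\pi^i\|^2$. In case (b) the sum has law $\mathcal N(0,S\Sigma)$.

In case (a) the coefficients take at most four values. Apply (F4) and (F2), after whitening, to each group of equal coefficients. The sum is then within squared distance $K\|\Sigma\|_{\rm op}\,d\log d\le K\log d$ of $\mathcal N(0,S\Sigma)$.

Replacing $S$ by $n\Gamma$ costs $\mathbb E(\sqrt S-\sqrt{n\Gamma})^2\le\mathrm{Var}(S)/(n\Gamma)\le b$. □

**Lemma A.4** (Linear response and angular monotonicity). *There is $k\in[c,K]$ such that, for $\xi\sim\mathcal N(0,I_d)$,*
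$$\mathbb E\|\nabla h(a+\xi)-k\Sigma\xi\|^2=o(1/d).\tag{13}$$
*Moreover, for all nonzero $x,p$,*
$$(x-p)^\top\big(\nabla h(x)-\nabla h(p)\big)\ge c\,d^{-1/2}\|p\|\,\|\hat x-\hat p\|^2.\tag{14}$$

*Proof. Step 1: Equation (13) in case (b).* Take $k=D/Q$. By (7) and (8), the norm in (13) is at most $Kd^{-1/2}\,\big|1-\|a+\xi\|_\Sigma/Q\big|$. This suffices, because $\|a+\xi\|_\Sigma^2$ has mean $Q^2$ and variance $\mathcal O(1/d)$.

*Step 2: Equation (13) in case (a).* Here $\nabla h(x)=-\mu+\delta\,\mathbb E[\operatorname{sgn}(x^\top V)V]$. Since $\|V\|\to\sqrt2$ in probability, (9) shows that restricting the expectation to $E:=\{1\le\|V\|\le2\}$ changes it by $o(d^{-1/2})$, uniformly in $x$.

For fixed $V$, let $z:=a^\top\hat V$. The Hermite expansion in the standard normal variable $\xi^\top\hat V$ reads
$$\operatorname{sgn}\big((a+\xi)^\top V\big)=(2\Phi(z)-1)+2\Phi'(z)\,\xi^\top\hat V+e_V(\xi),$$
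where $e_V$ contains only degrees at least two and $\mathbb E_\xi e_V^2\le1$. We treat the three terms in turn.

The constant term differs from $2\Phi(a^\top V/\sqrt2)-1$ by $o(1)$ in $L^2$. By (8) and (9), its contribution cancels $-\mu$ up to $o(d^{-1/2})$.

The linear term contributes $H\xi$, where $H:=\mathbb E[fVV^\top]$ and $f:=2\delta\mathbf 1_E\Phi'(z)/\|V\|$ is bounded. Put $k:=2\mathbb Ef$. Since $\mathbb E(a^\top V)^2\le K$, we have $k\in[c,K]$. For symmetric $M$ with Frobenius norm one, (F2) gives
$$\langle H-k\Sigma,M\rangle^2=\mathrm{Cov}(f,V^\top MV)^2\le\frac{K\log d}d\,\mathbb E\|MV\|^2\le\frac{K\log d}{d^2}.$$
Thus $\mathbb E\|(H-k\Sigma)\xi\|^2=\|H-k\Sigma\|_F^2=o(1/d)$.

For the remainder, let $V'$ be an independent copy of $V$. Orthogonality of Hermite polynomials gives $|\mathbb E_\xi e_Ve_{V'}|\le(\hat V^\top\hat V')^2$. Expanding the square and using (F1),
$$\mathbb E_\xi\big\|\mathbb E_V[\mathbf 1_Ee_VV]\big\|^2\le\mathbb E|V^\top V'|^3\le Kd^{-3/2}.$$
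This proves (13).

*Step 3: Equation (14).* Since $h$ is convex and positively homogeneous, the left side of (14) is at least $h(p)-p^\top\nabla h(x)$. Let $\vartheta$ be the angle between $\Sigma^{1/2}x$ and $\Sigma^{1/2}p$. The condition number of $\Sigma$ is bounded, so $\|\hat x-\hat p\|\le K\vartheta$.

In case (b), the lower bound equals $D\|p\|_\Sigma(1-\cos\vartheta)$. In case (a), it equals $2\delta\,\mathbb E[|p^\top V|\mathbf 1_{E'}]$, where $E'$ is the event that $x^\top V$ and $p^\top V$ have different signs. A variable $Z$ with density at most one satisfies $\mathbb E[|Z|\mathbf 1_{E'}]\ge\mathbb P(E')^2/4$. By (F1) and (F5), the bound is at least $c\|p\|_\Sigma\vartheta^2$ in both cases. □

**Proof of Theorem 4.3.** Since $\ell=\log2+\frac\omega2f_\omega(x^\top u)$, (5) and (12) give $\mathbb EF(\theta)>\log2$ for $\theta\ne0$. The nominal loss of $\theta_t$ is within $K\omega r_t$ of $\log2$. With Lemma A.2, this proves part 1.

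*Step 1: A Gaussian comparison process.* Divide time into blocks $I_l=\{ln,\dots,ln+n-1\}$ of length $n:=\lfloor d^{1/4}\rfloor$. Dropping fewer than $n=o(T)$ steps affects no conclusion, so assume that $n$ divides $T$.

At each step, draw $\zeta_t$ from an optimal coupling of $U_t^\top w^\circ(x_t)$ with $\Xi$, conditionally on $x_t$. The couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Given the past, $\zeta_t$ has law $\Xi$, so these variables are i.i.d. Lemmas A.2 and A.3 give $\bar{\mathbb E}\|X_t-\zeta_t\|^2\to0$.

At the end of block $l$, use $\sum_{t\in I_l}\zeta_t$ and fresh randomness to draw $B_l\sim\mathcal N(0,n\Gamma\Sigma)$ within squared cost $K\log d$ of this sum. Then $B_l$ is independent of everything before the block. Define
$$\tau:=\frac\Gamma{2k},\qquad A:=\Big(I-\frac{n\Gamma}{\tau^2}\Sigma\Big)^{1/2},\qquad\xi_{l+1}:=A\xi_l+B_l/\tau,$$
with an independent $\xi_0\sim\mathcal N(0,I_d)$. Every $\xi_l$ is standard Gaussian. For $t\in I_l$, put $p_t:=\tau(a+\xi_l)$.

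In operator norm, $\tau(I-A)=nk\Sigma+\mathcal O(n^2/d^2)$. Since $\nabla h$ is invariant under positive scaling, (13) gives
$$\mathbb E\big\|\tfrac\tau n(I-A)\xi_l-\nabla h(p_t)\big\|^2=o(1/d).\tag{15}$$

*Step 2: The distance between the processes.* Let $R_l:=x_{ln}-p_{ln}$. Then
$$R_{l+1}-R_l=\sum_{t\in I_l}(X_t-\zeta_t)+\Big(\sum_{t\in I_l}\zeta_t-B_l\Big)+\tau(I-A)\xi_l.$$
By (9), the conditional mean of $X_t-\zeta_t$ has norm at most $K/\sqrt d$. Separating these means from the martingale differences gives
$$\mathbb E\|R_{l+1}-R_l\|^2\le K\sum_{t\in I_l}\mathbb E\|X_t-\zeta_t\|^2+K\log d+Kn^2/d.$$
The sum of these bounds over all $T/n$ blocks is $o(T)$.

Since $B_l$ is centered and independent of $R_l$,
$$\mathbb E\,R_l^\top(R_{l+1}-R_l)=\sum_{t\in I_l}\mathbb E\,R_l^\top\Big(\mathbb E[X_t\mid x_t]+\tfrac\tau n(I-A)\xi_l\Big).$$
Within a block, $\mathbb E\|x_t-x_{ln}\|^2\le Kn^2$. By Lemma A.2, the average of $\mathbb E\|R_l\|^2$ over blocks is therefore at most $Kd$.

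Cauchy–Schwarz, Lemma A.2 and (15) now let us replace the bracket by $\nabla h(p_t)-\nabla h(x_t)$, at total cost $o(T)$. Since $\|\nabla h\|\le K/\sqrt d$, replacing $R_l$ by $x_t-p_t$ costs at most $KTn/\sqrt d=o(T)$. Telescoping, and using $\mathbb E\|R_0\|^2\le Kd$, we obtain
$$0\le\mathbb E\|R_{T/n}\|^2\le Kd-2T\,\bar{\mathbb E}\big[(x_t-p_t)^\top(\nabla h(x_t)-\nabla h(p_t))\big]+o(T).$$

The integrand is nonnegative and $d=o(T)$, so its mean tends to zero. We also have $\bar{\mathbb P}(x_t=0)\to0$ by the proof of Lemma A.2, and
$$\|a+\xi\|^2=\|a\|^2+d+\mathcal O_{\mathbb P}(\sqrt d).\tag{16}$$
Hence (14) yields
$$\bar{\mathbb E}\|\hat\theta_t-\hat p_t\|^2\to0,\tag{17}$$
which proves part 2.

*Step 3: Accuracy.* For unit vectors $x,p$ and $z>0$, (F1) and (9) give
$$|\mathrm{Acc}(x)-\mathrm{Acc}(p)|\le\mathbb P\big(\sqrt d\,|p^\top u|\le z\big)+\mathbb P\big(\sqrt d\,|(x-p)^\top u|\ge z\big)\le Kz+\frac{K\|x-p\|^2}{z^2}.\tag{18}$$
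By (17), it therefore suffices to study $\mathrm{Acc}(a+\xi)$. Its mean is
$$\mathbb E\Phi(a^\top u/\|u\|)=\mathbb E\Phi(a^\top u)+o(1).$$
By the Hermite expansion, the covariance of two indicator functions of jointly standard normal variables is at most their absolute correlation. Thus the variance of $\mathrm{Acc}(a+\xi)$ is at most $\mathbb E|\hat u_1^\top\hat u_2|\to0$. This proves part 3. □

**Proof of Corollary 4.4.** By (7), the minimum of $h$ on $\{\|x\|_\Sigma=1\}$ is $D-s$, which gives the collapse criterion. The stated $a$ solves (8), with $Q=D/\sqrt{D^2-s^2}$. Finally, $\mathbb E\Phi(a^\top u)=\Phi(a^\top\mu/Q)=\Phi(s^2/D)$. □

**Proof of Theorem 5.1.** Let $\bar\xi$ be the average of the $\xi_l$ over the $T/n$ blocks. By (16) and (17),
$$\bar\theta_T=\frac{a+\bar\xi}{\sqrt{\|a\|^2+d}}+o_{\mathbb P}(1).$$
We have $\mathbb E\xi_l^\top\xi_{l'}=\operatorname{tr}A^{|l-l'|}$ and $\|A\|_{\rm op}\le1-cn/d$. Hence $\mathbb E\|\bar\xi\|^2\le Kd^2/T=o(d)$.

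Equations (8) and (9) give $\|\mu\|\le K\|a\|/d$, so $\|a\|/\sqrt d$ is bounded away from zero. Thus the direction of $\bar\theta_T$ approaches $\hat a$, and (18) gives the claim about accuracy. □

**Proof of Corollary 5.2.** In the first model, Bayes' rule gives $\mathbb P(y=1\mid\Delta\psi)=\sigma(2\mu^\top\Sigma^{-1}\Delta\psi)$. By Corollary 4.4, $a$ is a positive multiple of $\Sigma^{-1}\mu$, so it defines the Bayes classifier.

In the second model, write the density of $\Delta\psi$ as $p(z)=g(z^\top S^{-1}z)$. For either label, the joint density of $(u,y)$ is $p(u)\sigma(\theta_\circ^\top u)$. Hence $y$ is independent of $u$, and $u$ is log-concave. The involution
$$M:=2S\theta_\circ\theta_\circ^\top/(\theta_\circ^\top S\theta_\circ)-I$$
preserves both $z^\top S^{-1}z$ and $\theta_\circ^\top z$, so it preserves the law of $u$. Therefore $h_1(M^\top x)=h_1(x)$, and uniqueness gives $M^\top a=a$. Thus $a$ is a multiple of $\theta_\circ$.

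With $z:=\theta_\circ^\top\Delta\psi$, we have $\theta_\circ^\top\mu=\mathbb E[z\tanh(z/2)]>0$. Equation (8) then shows that $a\ne0$ and $a^\top\mu>0$. The multiple is therefore positive, and $a$ again defines the Bayes classifier. Theorem 5.1 completes the proof. □
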